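\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\law}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[Limit Laws for Bipartite Statistics]{Commensurability and Limit Laws for $C\beta E$ Bipartite Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all limit laws of the local bipartite statistic $\sum_{i,j}f(N(\tau_i-\theta_j))$ of two independent Circular Beta Ensembles with arbitrary fixed inverse temperatures and asymptotically proportional sizes, assuming that $\hat f$ is $C^1$ away from the origin and $\OO(1/|t|)$. For two copies of one ensemble and $\hat f(1)\ne0$, the fluctuation is Gaussian if and only if $\beta\le 8$. For $\beta>8$ it is described by imaginary multiplicative chaos. In general, a non-Gaussian limit can occur only at finitely many rational values of the ratio of the sizes. The result covers the logarithm of the resultant of the two characteristic polynomials. For two copies of one ensemble and nonzero $f\in C_c^\infty$, we also show that the mesoscopic Central Limit Theorem with normalization $\sqrt{L_N}$ holds on all scales $1\ll L_N\ll N$ if and only if $\beta<8$.
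\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For $\beta>0$, the Circular Beta Ensemble ($C\beta E$) of size $N$ is the law of $N$ angles $\theta_j\in[0,2\pi)$ with density proportional to
\[
\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta .
\]
The case $\beta=2$ (CUE) gives the spectrum of a Haar unitary matrix. Let $\{\theta_j\}_{j=1}^N$ be a $C\beta E$ configuration and let $\{\tau_i\}_{i=1}^M$ be an independent $C\beta'E$ configuration. Their \emph{bipartite statistic} on the scale $L_N$ is
\begin{equation}\label{bip}
B_N(f)=\sum_{i=1}^M\sum_{j=1}^N f_{L_N}(\tau_i-\theta_j),
\end{equation}
where $f$ is real and $f_{L_N}$ is the $2\pi$-periodization of $f(L_N\,\cdot)$. It is the interaction energy of two log-gases, and also a linear eigenvalue statistic of a tensor product of two random unitary matrices.

Aguirre and Soshnikov \cite{AS} studied \eqref{bip} as a companion to the pair counting statistics of \cite{ASS}. For $M=N$, $\beta'=\beta$ and even $f\in C_c^\infty$, they obtained a Gaussian limit with normalization $\sqrt{L_N}$ in two situations. The first is the mesoscopic range $1\ll L_N=\OO(N^{2/3-\epsilon})$, with any $\beta$. The second is the local regime $L_N=N$, with $\beta=2$, where they use bounds on the cumulants of CUE traces. On the much finer scale $N^{-2}$, the spectrum of the tensor product of two CUE matrices is asymptotically Poisson \cite{TSKZZ}.

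Is the local bipartite statistic Gaussian for every $\beta$? It is a sum of about $N$ local terms, which suggests that it is. We show that it is not, and that the answer depends on the arithmetic of $M$ and $N$.

Put $T_N^{(n)}=\sum_j e^{in\theta_j}$, $\mathcal T_M^{(n)}=\sum_k e^{in\tau_k}$ and $\hat f(t)=(2\pi)^{-1/2}\int f(x)e^{-itx}dx$. The centered statistic is
\begin{equation}\label{fourier}
B_N^c(f)=\frac{\sqrt{2/\pi}}{L_N}\,\Re\sum_{n\ge1}\hat f\Big(\frac n{L_N}\Big)\,\overline{T_N^{(n)}}\,\mathcal T_M^{(n)} .
\end{equation}
We take \eqref{fourier}, which converges in $L^2$, as the definition whenever $\hat f$ is \emph{admissible}:
\[
\hat f\in C^1(0,\infty),\qquad \hat f\not\equiv0,\qquad |\hat f(t)|\le C/t .
\]
This includes nonzero $f\in C_c^\infty$ and indicators of intervals. The choice $\hat f(t)=-\sqrt{\pi/2}\,t^{-1}$ gives $\log R_N$, where
\[
R_N=\prod_{j,k}|e^{i\tau_k}-e^{i\theta_j}|
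\]
is the modulus of the resultant of the two characteristic polynomials.

Let $G(z)=\Re\sum_{n\ge1}\sqrt{2/n}\,\xi_nz^n$, with $\xi_n$ i.i.d. standard complex Gaussians. For $0<a<1$ and $D\in\Z$, the $L^2$ limit
\begin{equation}\label{chaos}
\CC_a(D)=\lim_{r\uparrow1}\,(1-r^2)^{-a/2}\int_0^{2\pi}e^{i\sqrt a\,G(re^{ix})-iDx}\,\frac{dx}{2\pi}
\end{equation}
is a Fourier coefficient of the imaginary multiplicative chaos (see \cite{JSW}). We write
\[
\chi_a(D)=\E|\CC_a(D)|^2=\int_0^{2\pi}\frac{e^{-iDx}}{|1-e^{ix}|^{a}}\frac{dx}{2\pi},
\qquad
A_h(\beta)=\prod_{k=1}^h\frac{\Gamma(1+2k/\beta)}{\Gamma(1-2(k-1)/\beta)} .
\]

Suppose that $M/N\to\rho\in(0,\infty)$. Let $p$ be the smallest positive integer such that $q=p/\rho$ is an integer and $\hat f(p)\neq0$, and set
\[
\kappa=\frac{4p^2}{\beta}+\frac{4q^2}{\beta'},\qquad d_N=pN-qM=o(N).
\]
If there is no such $p$, set $\kappa=\infty$. When $\kappa\le1$, let
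\[
A=|\hat f(p)|\,A_p(\beta)\,A_q(\beta')\,\rho^{1-2q^2/\beta'}>0 .
\]
Finally, let $S_\beta(t)=\lim_N N^{-1}\E|T_N^{(\lfloor tN\rfloor)}|^2$ be the form factor. We show below that it exists and is positive for noninteger $t>0$. The main result is the following.

\begin{thm}\label{main}
Fix $\beta,\beta'>0$ and an admissible $\hat f$. Let $L_N=N$ and $M/N\to\rho\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\kappa>1$, then
\[
\frac{\var B_N^c(f)}{N}\longrightarrow\frac\rho\pi\int_0^\infty|\hat f(t)|^2S_\beta(t)S_{\beta'}(t/\rho)\,dt\in(0,\infty).
\]
\item[(ii)] If $\kappa=1$, then $\displaystyle\var B_N^c(f)\sim\frac{A^2}{\pi^2}\,N\log\frac{N}{1+|d_N|}$.
\item[(iii)] If $\kappa<1$, then $\displaystyle\var B_N^c(f)\sim\frac{A^2}{\pi}\,N^{2-\kappa}\chi_\kappa(d_N)$.
\end{itemize}
In cases (i) and (ii), and in case (iii) if $|d_N|\to\infty$,
\begin{equation}\label{clt}
\frac{B_N^c(f)}{\sqrt{\var B_N^c(f)}}\law\mathcal N(0,1).
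\end{equation}
In case (iii) with $d_N=d$ constant,
\begin{equation}\label{nonclt}
N^{\kappa/2-1}B_N^c(f)\law\sqrt{2/\pi}\;A\;\Re\big(\omega\,\CC_\kappa(d)\big),
\end{equation}
where $\omega$ is uniform on the unit circle and independent of $G$. This limit is not Gaussian.
\end{thm}

The theorem also holds along subsequences, so it lists all possible limit laws of the standardized statistic. The Central Limit Theorem can fail only if $\rho=p/q$ for a lattice point $(p,q)$ inside the ellipse $p^2/\beta+q^2/\beta'<1/4$. For $\beta'=\beta$ and nonvanishing $\hat f$, it fails exactly for $\beta>8$ if $M=N$, for $\beta>20$ if $M=2N$, and for $\beta>52$ if $2M=3N$. It never fails if $M=N+\lfloor\log N\rfloor$. Since $S_2(t)=\min(t,1)$, part (i) contains Theorem 4.2(i) of \cite{AS}.

\begin{cor}\label{res}
For two independent $C\beta E$ configurations of size $N$,
\begin{align*}
N^{-1/2}\log R_N&\law\mathcal N\Big(0,\ \frac12\int_0^\infty \frac{S_\beta(t)^2}{t^{2}}\,dt\Big)&&\text{if }\beta<8,\\
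(N\log N)^{-1/2}\log R_N&\law\mathcal N\Big(0,\ \frac{\Gamma(5/4)^4}{2\pi}\Big)&&\text{if }\beta=8,\\
N^{4/\beta-1}\log R_N&\law\Gamma(1+2/\beta)^2\,\Re\big(\omega\,\CC_{8/\beta}(0)\big)&&\text{if }\beta>8 .
\end{align*}
\end{cor}

In contrast, the logarithm of the modulus of the discriminant of one ensemble is asymptotically Gaussian on the scale $\sqrt N$ for every $\beta$, as noted in \cite{ASS}. The transition also determines how far the mesoscopic theorem of \cite{AS} extends.

\begin{thm}\label{meso}
Let $M=N$, let $f\in C_c^\infty(\R)$ be real and nonzero, and put $\kappa_0=4/\beta+4/\beta'$. Let $1\ll L_N\ll N$. If $\kappa_0>1$, or if $L_N=\OO(N^{1-\epsilon})$ for some $\epsilon>0$, then
\[
\frac{B_N^c(f)}{\sqrt{L_N}}\law\mathcal N\Big(0,\ \frac{2}{\pi\beta\beta'}\int_\R|\hat f(t)|^2t^2dt\Big).
\]
If $\kappa_0\le1$, there is a sequence $1\ll L_N\ll N$ for which $B_N^c(f)/\sqrt{L_N}$ is not tight. If $\kappa_0<1$, it can be chosen so that the standardized statistic has a non-Gaussian limit.
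\end{thm}

\begin{remark}
Here is the heuristic picture. Haldane and Forrester predicted that the pair correlation of a log-gas of unit density contains terms $x^{-4h^2/\beta}\cos(2\pi hx)$, $h\ge1$ (see \cite{Hal,For}). The leading large-distance asymptotics for the $\mathrm{Sine}_\beta$ process were recently proved by Assiotis \cite{Ass}, after bounds in \cite{QV,DM}. In a bipartite statistic, harmonic $p$ of one gas meets harmonic $q$ of the other. Their product has a nonoscillating part $x^{-\kappa}$, which is integrable at infinity only for $\kappa>1$. Case (iii) with $|d_N|\to\infty$ is in line with the Central Limit Theorem for high Fourier coefficients of imaginary chaos due to Bonnefont, Rajam\"aki and Vargas \cite{BRV}. None of these results is used below.
\end{remark}

The proof needs only second moments of traces. We expand each trace as an orthogonal sum over lattice paths, whose squared weights are given by a Markov chain. This chain is a finite-$N$ version of the random walk that Li, Qu, Valk\'o and Vir\'ag \cite{LQVV} use to represent the phase moments of $\mathrm{Sine}_\beta$. In the Gaussian cases we reduce $B_N^c(f)$ to a polynomial of bounded degree in independent Gaussians. Its cumulants are estimated by power counting, in the spirit of \cite{BM,ASS,AS}.

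We write $\nu=2/\beta$ and $a_h=2\nu h^2=4h^2/\beta$. Primes refer to the second ensemble, and $[z^n]$ extracts a Taylor coefficient. Constants may depend on $\beta,\beta',\rho,f$ and on parameters declared fixed. Section 2 collects known facts and Section 3 treats the traces. Theorems \ref{main} and \ref{meso} are proved in Sections 4 and 5. Two estimates are left to the Appendix.

\section{Preliminary Material}

Let $\alpha_1,\alpha_2,\dots$ be independent rotation invariant variables with $|\alpha_k|^2\sim\mathrm{Beta}(1,k/\nu)$. Thus $\E|\alpha_k|^{2m}=m!/(1+k/\nu)_m$, where $(x)_m$ is the rising factorial. Let $\omega$ be independent of them and uniform on the unit circle. Define
\begin{equation}\label{rec}
b_1(z)=z,\qquad b_{k+1}=z\,\frac{b_k-\bar\alpha_k}{1-\alpha_kb_k},\qquad\Phi_k=\prod_{j<k}(1-\alpha_jb_j),
\end{equation}
and let $\mathcal F_k=\sigma(\alpha_1,\dots,\alpha_{k-1})$. The function $b_k$ is a Blaschke product, and $b_k=z^k\overline{\Phi_k}/\Phi_k$ for $|z|=1$. The functions $\Phi_k$ and $\Psi_k=b_k\Phi_k$ are polynomials satisfying the Szeg\H{o} recursion
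\begin{equation}\label{szego}
\Phi_{k+1}=\Phi_k-\alpha_k\Psi_k,\qquad\Psi_{k+1}=z(\Psi_k-\bar\alpha_k\Phi_k).
\end{equation}

\begin{prop}[Killip and Nenciu \cite{KN}]\label{KN}
One has
\begin{equation}\label{clark}
\frac1{1-\omega b_N(z)}=\sum_{j=1}^N\frac{w_j}{1-ze^{-i\theta_j}},
\end{equation}
where $\{\theta_j\}$ is a $C\beta E$ configuration and $(w_j)$ is an independent Dirichlet vector with all parameters equal to $\beta/2$.
\end{prop}

Indeed, \eqref{rec} is the Schur algorithm for the measure with Verblunsky coefficients $-\omega\bar\alpha_{N-1},\dots,-\omega\bar\alpha_1,\omega$, and these have the law prescribed in \cite{KN}. Comparing degrees, zeros and values at $0$ gives
\begin{equation}\label{char}
\prod_{j=1}^N(1-ze^{-i\theta_j})=\Phi_N(z)\,(1-\omega b_N(z)).
\end{equation}

\begin{prop}[Chhaibi and Najnudel {\cite[Proposition 3.1]{CN}}]\label{CN}
Almost surely $\Phi_k\to\Phi_\infty$ locally uniformly in the open unit disc, and $\log\Phi_\infty$ has the law of $\sum_{n\ge1}\sqrt{\nu/n}\,\xi_nz^n$.
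\end{prop}

Put $V_N(n)=\E|T_N^{(n)}|^2$.

\begin{prop}[Jiang and Matsumoto {\cite[Theorem 1]{JM}}]\label{JM}
For $1\le n\le N$, the ratio $V_N(n)/(\nu n)$ lies between $1$ and $\big(1+\frac{1-\nu}{N-n+\nu}\big)^n$. In particular, $V_N(n)\le Cn$ for $n\le N/2$, and $V_N(n)\sim\nu n$ for $n=o(N)$.
\end{prop}

We also need some elementary facts about \eqref{chaos}. The fields $u_r(x)=(1-r^2)^{-a/2}e^{i\sqrt aG(re^{ix})}$ satisfy
\[
\E u_r(x)=1,\qquad \E u_r(x)\overline{u_s(y)}=|1-rse^{i(x-y)}|^{-a}.
\]
This gives the existence of the limit and the orthogonality of different Fourier coefficients. Since $(1-z)^{-a/2}$ has positive Taylor coefficients, the second moment of the $D$-th coefficient of $u_r$ increases to $\chi_a(D)>0$. By monotone convergence,
\begin{equation}\label{conv}
\sum_{D\in\Z}\chi_a(D)\chi_{a'}(D+d)=\chi_{a+a'}(d)\qquad(a+a'<1).
\end{equation}
The beta integral gives
\begin{equation}\label{chi}
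\chi_a(D)=\frac{\Gamma(1-a)\sin\frac{\pi a}2}{\pi}\,\frac{\Gamma(|D|+\frac a2)}{\Gamma(|D|+1-\frac a2)}
\sim\frac{\Gamma(1-a)\sin\frac{\pi a}2}{\pi}\,|D|^{a-1}
\end{equation}
as $|D|\to\infty$. Finally,
\begin{equation}\label{tail}
\PP(|\CC_a(D)|>x)\le C\exp(-cx^{2/a}).
\end{equation}
Bounds of this form are proved in \cite{JSW}, and a short proof is included in the Appendix. The limit in \eqref{nonclt} has positive variance and $2/\kappa>2$, so it is not Gaussian.

\section{Traces of Powers}

Define $c_{l,m}(\alpha)$ and $P_k(l,m)$ for integers $l,m\ge0$ by
\[
\Big(\frac{w-\bar\alpha}{1-\alpha w}\Big)^l=\sum_{m\ge0}c_{l,m}(\alpha)w^m,\qquad P_k(l,m)=\E|c_{l,m}(\alpha_k)|^2 .
\]
Thus $c_{l,m}$ is the $(m-l)$-th Fourier coefficient of $e^{ilv(x)}$, where $v(x)=-2\Im\log(1-\alpha e^{ix})$. It is real for real $\alpha$, and $c_{l,m}(e^{i\phi}\alpha)=e^{i(m-l)\phi}c_{l,m}(\alpha)$. By Parseval's identity,
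\[
\sum_m|c_{l,m}|^2=1,\qquad\sum_m m|c_{l,m}|^2=l .
\]
For fixed $l\ge1$, the binomial series gives
\begin{equation}\label{cs}
c_{l,l+1}=l\alpha+\OO(|\alpha|^3),\qquad c_{l,l-1}=-l\bar\alpha+\OO(|\alpha|^3),\qquad c_{l,l}=F_l(|\alpha|^2),
\end{equation}
where $F_l(x)={}_2F_1(-l,l;1;x)$ is a polynomial. It also gives $\sum_{|m-l|\ge s}(1+m)|c_{l,m}|^2\le C|\alpha|^{2s}$ for $s=1,2,3$ and $|\alpha|\le1/2$. For $|\alpha|>1/2$ this bound follows from the two Parseval identities. Therefore
\begin{equation}\label{rates}
P_k(l,l\pm1)=\frac{\nu l^2}k+\OO(k^{-2}),\qquad\sum_{|m-l|\ge s}(1+m)P_k(l,m)=\OO(k^{-s}).
\end{equation}
Since $P_k(l,l)>0$ for every $k$, it follows that
\begin{equation}\label{hold}
\Pi_l(j,k):=\prod_{j\le i<k}P_i(l,l)=(j/k)^{a_l}\,e^{\OO(1/j)} .
\end{equation}

Let $\PP_{k,l}$ be the law of the Markov chain $\ell_k=l,\ell_{k-1},\dots,\ell_1$, run with decreasing index, in which $\ell_j$ has conditional law $P_j(\ell_{j+1},\cdot)$. It is a martingale absorbed at $0$. Its \emph{area} $|\ell|=\sum_j\ell_j$ has mean $kl$. Put
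\[
s_{k,l}(n)=\PP_{k,l}(|\ell|=n).
\]

A \emph{path} is a sequence $\ell=(\ell_1,\dots,\ell_N)$ of nonnegative integers whose support is a nonempty interval. Its \emph{height} is $\ell_N$, and its \emph{jumps} are the indices $j<N$ with $\ell_j\ne\ell_{j+1}$. If $k$ is the right end of the support, let
\[
W(\ell)=\frac{\alpha_k^{\ell_k}}{\ell_k}\prod_{j<k}c_{\ell_{j+1},\ell_j}(\alpha_j),\qquad\mu(\ell)=\E|W(\ell)|^2,
\]
where $\alpha_k$ is to be replaced by $\omega$ if $k=N$. Take the logarithm of \eqref{char} and iterate $b_{k+1}^l=z^l\sum_mc_{l,m}(\alpha_k)b_k^m$. This gives
\begin{equation}\label{paths}
\frac1n\,\overline{T_N^{(n)}}=\sum_{|\ell|=n}W(\ell).
\end{equation}
The paths of height $h\ge1$ contribute $h^{-1}\omega^h[z^n]b_N^h$. The weight $W(\ell)$ has degree $\ell_j-\ell_{j+1}$ in the phase of $\alpha_j$ and degree $\ell_N$ in $\omega$. These degrees determine $\ell$, so distinct weights are orthogonal.

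We regard $\mu$ as a measure on paths. Let $\mu_N(n,h)$ be the mass of the paths of area $n$ and height $h$, and let $\mu_N(n)=\sum_{h\ge0}\mu_N(n,h)$. Then
\[
V_N(n)=n^2\mu_N(n),\qquad h^2\mu_N(n,h)=s_{N,h}(n)=\E\big|[z^n]b_N^h\big|^2\quad(h\ge1).
\]

\begin{lemma}\label{sum}
For all $n,N\ge1$,
\[
\sum_{h\ge0}\Big(h-\frac nN\Big)^2\mu_N(n,h)\le\frac\nu N .
\]
\end{lemma}

\begin{proof}
The $n$-th Taylor coefficient of \eqref{clark} is $\sum_{|\ell|=n}\ell_NW(\ell)$. Together with \eqref{paths}, this gives
\[
\sum_{j=1}^N\Big(w_j-\frac1N\Big)e^{-in\theta_j}=\sum_{|\ell|=n}\Big(\ell_N-\frac nN\Big)W(\ell).
\]
The vector $(w_j)$ is independent of the angles, and its covariance matrix is at most $[N(1+N/\nu)]^{-1}I$. Take second moments.
\end{proof}

Call a path \emph{$\Lambda$-regular} if $\ell_1=0$, it has at most $\Lambda$ jumps, it changes by $\pm1$ at each of them, and the ratio of any two jump indices is at most $\Lambda$.

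\begin{lemma}\label{jump}
Fix $h\ge0$. Let $n=hN+D\ge1$ and $1\le J<N$. Let $\mathcal P_J$ be the set of paths of height $h$ and area $n$ whose largest jump index lies in $[J,2J)$.
\begin{itemize}
\item[(a)] $\mu(\mathcal P_J)\le C(J/N)^{a_h}(J+|D|)^{-1}$. If $h=0$, then also $\mu(\mathcal P_J)\le CJ/n^2$.
\item[(b)] For each $\epsilon>0$ there are $\Lambda$ and $J_0$, independent of $N$ and $D$, such that for $J\ge J_0$ the paths in $\mathcal P_J$ that are not $\Lambda$-regular have mass at most $\epsilon(J/N)^{a_h}/J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j$ be the largest jump index and $m=\ell_j\neq h$. Then $\sum_{i\le j}\ell_i=hj+D$ and $\mu(\ell)=\lambda_j(m)\,\PP_{j,m}(\ell_j,\dots,\ell_1)$, where
\[
\lambda_j(m)=\begin{cases}h^{-2}\,\Pi_h(j+1,N)\,P_j(h,m),&h\ge1,\\ m^{-2}\,\E|\alpha_j|^{2m},&h=0.\end{cases}
\]
In both cases $\sum_{|m-h|\ge s}\lambda_j(m)\le C(J/N)^{a_h}J^{-s}$ for $s=1,2,3$. After summing over $j$, the paths with $|m-h|\ge3$ have mass at most $C(J/N)^{a_h}J^{-2}$.

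Fix one of the remaining values of $m$. Associate with $\ell$ the sequence $\tilde\ell=(\ell_1,\dots,\ell_j,m,\dots,m)$ of length $2J$. Its area $D+2Jm+(h-m)j$ determines $j$, so the map $\ell\mapsto\tilde\ell$ is injective. Since $\Pi_m(j,2J)\ge c>0$,
\begin{equation}\label{inj}
\mu(\ell)\le C(J/N)^{a_h}J^{-|m-h|}\,\PP_{2J,m}(\tilde\ell).
\end{equation}
Summing gives $\mu(\mathcal P_J)\le C(J/N)^{a_h}/J$.

Let $h\ge1$. If $D\le-2hJ$, then $\mathcal P_J$ is empty. If $D>0$, then $|\tilde\ell|\ge D$, and Markov's inequality gains a factor $2Jm/D$ in the sum of \eqref{inj}. For $|m-h|\ge3$ we use $s_{j,m}(hj+D)\le 2Jm/D$ and \eqref{rates}. For $h=0$, Lemma \ref{sum} gives $\mu(\mathcal P_J)\le\mu_{2J}(n,0)\le2\nu J/n^2$. This proves (a).

In (b) only $m=h\pm1$ remains to be considered. Take an integer $\Lambda$. If $\ell$ is not $\Lambda$-regular, then $\tilde\ell$ has at least $\Lambda$ jumps, or changes by more than one at some jump, or is positive at the index $\lceil2J/\Lambda\rceil$. Start the chain from a fixed level $l\ge1$ at an index $k\to\infty$. By \eqref{rates} and \eqref{hold}, its next jump occurs at an index $i$ such that $\log(k/i)$ is asymptotically exponential with rate $a_l$, and the step is $\pm1$ with probabilities tending to $1/2$. Simple random walk reaches $0$ in finitely many steps. Hence the $\PP_{2J,m}$-probability of the event just described tends to $0$ as $J\to\infty$ and then $\Lambda\to\infty$. Now use \eqref{inj}.
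\end{proof}

Large heights are controlled by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{high}
There are $l_0$ and $C$ such that $s_{k,l}(n)\le C/k$ for all $l\ge l_0$ and $k,n\ge1$.
\end{lemma}

The following identity is the counterpart, for imaginary exponents, of the martingale description of real multiplicative chaos in the same coupling (see \cite{CN,LN,CMNN}).

\begin{lemma}\label{mart}
Fix $h\ge1$ with $a=a_h<1$. Realize $G$ by $\sqrt a\,G=-2h\,\Im\log\Phi_\infty$, as Proposition \ref{CN} allows. There are numbers $E_k\sim A_h(\beta)k^{-a/2}$ such that
\[
[z^{hk+D}]\,b_k^h=E_k\;\E[\CC_a(D)\mid\mathcal F_k]\qquad(k\ge1,\ D\in\Z).
\]
\end{lemma}

\begin{proof}
Put $Y_k=(\overline{\Phi_k}/\Phi_k)^h$. Then $Y_\infty=e^{i\sqrt aG}$ in the disc, and $Y_k=z^{-hk}b_k^h$ on the circle. Only the constant path contributes to the mean of $b_k^h$. By the Chu--Vandermonde identity,
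\[
E_k:=\E Y_k(e^{ix})=\prod_{j<k}\E F_h(|\alpha_j|^2)=\prod_{j<k}\prod_{m=1}^h\frac{j-(m-1)\nu}{j+m\nu}.
\]
All factors are positive, and $E_k\sim A_h(\beta)k^{-\nu h^2}$.

Fix $k$ and $z=re^{ix}$ with $r<1$, and let $k_1>k$. By \eqref{szego}, $\Phi_{k_1}/\Phi_k=U_0-U_1b_k$, where $U_0,U_1$ depend only on $z$ and $\alpha_k,\dots,\alpha_{k_1-1}$. By \eqref{rec} this expression is nonzero for any value of $b_k$ in the closed disc, so $|U_1|<|U_0|$. Multiplying these $\alpha_j$ by a common phase $e^{i\phi}$ preserves their law and sends $(U_0,U_1)$ to $(U_0,e^{i\phi}U_1)$. Averaging over $\phi$, we obtain
\[
\E[Y_{k_1}\mid\mathcal F_k]=Y_k\,\E\Big[(\overline{U_0}/U_0)^hF_h\big(|b_kU_1/U_0|^2\big)\,\Big|\,\mathcal F_k\Big]=Y_k\big(y+\OO(1-|b_k|^2)\big).
\]
Here $y$ is the bounded deterministic number obtained by replacing $|b_k|$ by $1$, and the implied constant is the Lipschitz constant of $F_h$ on $[0,1]$. Moreover,
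\[
\E(1-|b_k(z)|^2)=\sum_ns_{k,1}(n)(1-r^{2n})\le k(1-r^2).
\]
Let $k_1\to\infty$ along a subsequence on which $y$ converges. We get $\E[Y_\infty(z)\mid\mathcal F_k]=y(z)Y_k(z)+\OO(1-r)$ in $L^1$, uniformly in $x$. Taking expectations gives $(1-r^2)^{a/2}=y(z)\E Y_k(z)+\OO(1-r)$. As $a/2<1$, it follows that $(1-r^2)^{-a/2}y(z)\to1/E_k$. Hence
\[
(1-r^2)^{-a/2}\,\E[Y_\infty(re^{ix})\mid\mathcal F_k]\longrightarrow Y_k(e^{ix})/E_k
\]
in $L^1$, uniformly in $x$. Take the $D$-th Fourier coefficient.
\end{proof}

\begin{prop}\label{form}
Fix $h\ge1$. In (a) and (b) the bounds are uniform in $|D|\le N/2$.
\begin{itemize}
\item[(a)] For fixed $\gamma\in(0,1)$ with $\gamma\le a_h$, $\ V_N(hN+D)\le CN^{2-\gamma}(1+|D|)^{\gamma-1}$.
\item[(b)] If $a_h<1$, then $V_N(hN+D)=A_h(\beta)^2N^{2-a_h}\chi_{a_h}(D)+\OO(N)$.
\item[(c)] If $n/N\to t\in(0,\infty)\setminus\Z$, then $V_N(n)/N\to S_\beta(t)\in(0,\infty)$. In particular, $S_\beta$ is continuous and the convergence is locally uniform off the integers.
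\item[(d)] There is $t_0$ such that $V_N(n)\le CN(n/N)^{2/3}$ for $n\ge t_0N$, and
\[
\sum_{n\ge tN}\frac{V_N(n)}{n^2}\le C\,\frac{\log t}t\qquad(t\ge t_0).
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) By Lemma \ref{sum}, the heights other than $h$ have total mass at most $4\nu/N$. The constant path occurs only for $D=0$ and has mass $\OO(N^{-a_h})$. For the other paths of height $h$, sum the bound $C(J/N)^\gamma/(J+|D|)$ of Lemma \ref{jump}(a) over dyadic $J$.

(b) Let $a=a_h$ and $k>N$. Split the trajectories of $\PP_{k,h}$ according to whether they have a jump at an index $\ge N$. Lemma \ref{jump}(a), for size $k$ and $J=N,2N,4N,\dots$, gives
\[
s_{k,h}(hk+D)=\Pi_h(N,k)\,s_{N,h}(hN+D)+\OO(k^{-a}N^{a-1}).
\]
Multiply by $k^a$ and let $k\to\infty$. By Lemma \ref{mart} and martingale convergence, the left side tends to $A_h^2\chi_a(D)$. With \eqref{hold} we obtain
\[
s_{N,h}(hN+D)=A_h^2N^{-a}\chi_a(D)+\OO(1/N).
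\]
Multiply by $(hN+D)^2/h^2=N^2+\OO(N|D|)$ and add the other heights. Since $N^{1-a}|D|\chi_a(D)=\OO(N)$, (b) follows.

(c) Fix $\epsilon>0$. Discard large heights by Lemma \ref{sum}. For each of the finitely many remaining heights $l$ we have $|n-lN|\asymp N$. So Lemma \ref{jump}(a) lets us discard the paths whose largest jump index is a small multiple of $N$, and then Lemma \ref{jump}(b) lets us discard the irregular ones. Thus there are $\Lambda$ and $0<\delta<\operatorname{dist}(t,\Z)$ with the following property. For large $N$, apart from mass $\epsilon/N$, every path of area $n$ has $\ell_1=0$ and $r\le\Lambda$ jumps $N>j_1>\dots>j_r\ge\delta N$, with steps $e_i=\ell_{j_i}-\ell_{j_i+1}=\pm1$.

The height of such a path is $-\sum e_i$, and its area equals $n$ exactly when
\begin{equation}\label{constraint}
\sum_{i=1}^re_i(j_i-N)=n .
\end{equation}
Fix a possible sequence of signs. By \eqref{rates} and \eqref{hold},
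\[
\mu(\ell)=(1+o(1))N^{-r}w(j_1/N,\dots,j_r/N)
\]
uniformly, where $w$ is a positive constant times a product of powers of its arguments. Equation \eqref{constraint} determines $j_r$ from the other indices. Hence $N$ times the mass of these paths is a Riemann sum over a polytope in $\R^{r-1}$, or at most one term if $r=1$. It converges to a limit that does not depend on how $n/N$ tends to $t$. Indeed, the limiting hyperplane contains no facet of the simplex $1\ge x_1\ge\dots\ge x_r\ge\delta$, because $\operatorname{dist}(t,\Z)>\delta$. As $\epsilon$ is arbitrary, $N\mu_N(n)$ converges to a finite limit. The paths with $r=\lceil t\rceil$ and all $e_i=-1$ show that it is positive.

(d) Let $t=n/N$ be large. By Lemma \ref{high}, each height $l$ with $|l-t|\le t^{2/3}$ has mass at most $C/(Nt^2)$. By Lemma \ref{sum}, the other heights have total mass at most $\nu t^{-4/3}/N$. This is the first bound. For the second, split the paths according to the right end $k$ of the support and the value $l=\ell_k$. Markov's inequality and $\E|\alpha_k|^{2l}\le\nu/k$ give
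\[
\mu(|\ell|\ge tN)\le\sum_{l\ge1}\frac1{l^2}\Big[\min\Big(1,\frac lt\Big)+\sum_{k<N}\frac\nu k\min\Big(1,\frac{kl}{tN}\Big)\Big]\le C\,\frac{\log t}t.\qedhere
\]
\end{proof}

Put $K(n)=\operatorname{dist}(n,N\Z)$ and $X_n=\overline{T_N^{(n)}}/\sqrt{V_N(n)}$. Call a sequence of sets $\mathcal I_N\subset\N$ \emph{tame} if
\[
\max\mathcal I_N=\OO(N),\qquad\min_{n\in\mathcal I_N}K(n)\to\infty,
\]
and every integer $h$ that is a limit point of ratios $n/N$, $n\in\mathcal I_N$, has $a_h<1$. The variables
\[
Z_j=\bar\omega\,\frac{\alpha_j}{|\alpha_j|}\Big(-\frac j\nu\log(1-|\alpha_j|^2)\Big)^{1/2}
\]
are i.i.d. standard complex Gaussians. We write $Z^{[1]}=Z$ and $Z^{[-1]}=\bar Z$.

\begin{prop}\label{poly}
Let $\mathcal I_N$ be tame and $\epsilon>0$. There is $\Lambda$ such that, for large $N$ and every $n\in\mathcal I_N$, some polynomial
\[
Q_n=\sum_{1\le r\le\Lambda}\ \sum_{e\in\{\pm1\}^r}\ \sum_{j_1>\dots>j_r}y_n(e,j)\,Z_{j_1}^{[e_1]}\cdots Z_{j_r}^{[e_r]}
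\]
satisfies $\|Q_n\|_2\le1$ and $\|X_n-Q_n\|_2\le\epsilon$. Its coefficients satisfy $|y_n(e,j)|^2\le\Lambda K(n)^{1-r}$, and they vanish unless \eqref{constraint} holds and $K(n)/\Lambda\le j_i\le\Lambda K(n)$ for all $i$.
\end{prop}

\begin{proof}
Write $K=K(n)$. Call a path of area $n$ \emph{$\Lambda$-simple} if $\ell_1=0$, it has $r\le\Lambda$ jumps, all with steps $\pm1$ and indices in $[K/\Lambda,\Lambda K]$, and $\mu(\ell)\le\Lambda K^{1-r}\mu_N(n)$. We claim that for some $\Lambda$ and all large $N$, the other paths have mass at most $\epsilon^2\mu_N(n)/4$.

The class of simple paths grows with $\Lambda$. By a subsequence argument, it therefore suffices to treat a single sequence with $n/N\to t$. If $t\notin\Z$, the claim is contained in the proof of Proposition \ref{form}(c). If $t=h\in\Z$, then $1\ll K\ll N$ and $a_h<1$. By Proposition \ref{JM} for $h=0$, and by Proposition \ref{form}(b) for $h\ge1$,
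\[
\mu_N(n)\asymp(K/N)^{a_h}/K\gg1/N .
\]
The other heights are negligible by Lemma \ref{sum}. By Lemma \ref{jump}(a), the paths whose largest jump index is outside $[K/\Lambda_1,\Lambda_1K]$ have relative mass $\OO(\Lambda_1^{-c})$ for some $c>0$. Lemma \ref{jump}(b) removes the irregular paths in the remaining dyadic ranges. A remaining path with $r$ jumps has mass at most $C(K/N)^{a_h}K^{-r}$, by \eqref{rates} and \eqref{hold}. This proves the claim.

For a simple path put $\widetilde W(\ell)=\sqrt{\mu(\ell)}\prod_ie_iZ_{j_i}^{[e_i]}$. Since $\sum e_i=-\ell_N$, both $W(\ell)$ and $\widetilde W(\ell)$ are $\omega^{\ell_N}$ times a product over $j$ of functions of $\alpha_j$. Their normalized $L^2$ inner product is the product of those of the factors. At a jump this is $1-o(1)$, by \eqref{cs}. At any other index $j>j_r$ it is $1-\OO(j^{-2})$, because $F_l(|\alpha_j|^2)$ has mean $1+\OO(1/j)$ and variance $\OO(j^{-2})$ for $l\le\Lambda$. For $j<j_r$ it is $1$. Hence $\|W(\ell)-\widetilde W(\ell)\|_2^2=o(\mu(\ell))$ uniformly.

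The variable $\widetilde W(\ell)$ has the same degrees in the phases as $W(\ell)$, so the differences are orthogonal for distinct paths. Take $Q_n=\mu_N(n)^{-1/2}\sum\widetilde W(\ell)$, summed over simple paths.
\end{proof}

\section{Local Case}

We first isolate a criterion for Gaussian fluctuation. Here $K'(n)=\operatorname{dist}(n,M\Z)$ and $X_n'$ refer to the second ensemble.

\begin{lemma}\label{crit}
Let $c_n=c_n(N)$ satisfy $\sum_{n\ge1}|c_n|^2=1$. Suppose that for each $\epsilon>0$ there are a constant $C$ and sets $\mathcal I_N$, tame for both ensembles, such that for large $N$ one has $\sum_{n\notin\mathcal I_N}|c_n|^2\le\epsilon^2$ and
\[
|c_n|^2\le\frac C{K(n)},\qquad\frac1C\le\frac{K(n)}{K'(n)}\le C\qquad(n\in\mathcal I_N).
\]
Then $\sqrt2\,\Re\sum_nc_nX_n\overline{X'_n}\law\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Take $Q_n,Q_n'$ from Proposition \ref{poly} and put $H=\sqrt2\,\Re\sum_{n\in\mathcal I_N}c_nQ_n\overline{Q'_n}$. The measure preserving map $\alpha_j\mapsto e^{ijx}\alpha_j$, $\omega\mapsto e^{iNx}\omega$ multiplies both $X_n$ and $Q_n$ by $e^{inx}$. So the errors $X_n\overline{X_n'}-Q_n\overline{Q_n'}$ are orthogonal, and by independence each has norm at most $2\epsilon$. Thus $H$ is centered and is within $\OO(\epsilon)$ in $L^2$ of the variable in the statement, which has variance $1$. It suffices to show that, for fixed $\epsilon$, every cumulant of $H$ of order $m\ge3$ tends to $0$.

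Each monomial of $H$ is a product of distinct Gaussian variables or their conjugates. Its indices are all comparable to $K(n)$ and satisfy
\begin{equation}\label{vertex}
\sum_{i=1}^re_i(j_i-N)=\sum_{i=1}^{r'}e_i'(j_i'-M),
\end{equation}
the common value being $n$. If its degree is $R=r+r'$, its coefficient is $\OO(K(n)^{(1-R)/2})$.

By Wick's formula, the $m$-th cumulant is a sum over connected multigraphs without loops on $m$ vertices. A vertex carries a monomial, and an edge carries the common index of two paired variables. There are boundedly many choices of the graph, the signs, and the ensemble to which each edge belongs. Fix one choice, with $\mathsf e$ edges.

By connectedness all indices are comparable to one dyadic number $K$, and the product of the coefficients is $\OO(K^{m/2-\mathsf e})$. Choose a spanning tree. Removing its leaves one at a time and using \eqref{vertex}, we see that the indices on the tree are determined by the other indices. There are therefore $\OO(K^{\mathsf e-m+1})$ terms, with total $\OO(K^{1-m/2})$. The sum over dyadic $K\ge c\min_{\mathcal I_N}K(n)$ tends to $0$.
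\end{proof}

By rotation invariance and independence, on any scale $L_N$,
\begin{equation}\label{vn}
\var B_N^c(f)=\sum_{n\ge1}v_n,\qquad v_n=\frac{|\hat f(n/L_N)|^2}{\pi L_N^2}\,V_N(n)V'_M(n).
\end{equation}
The standardized statistic has the form in Lemma \ref{crit}, with $|c_n|^2=v_n/\var B_N^c(f)$.

\begin{proof}[Proof of Theorem \ref{main}]
For $I\subset(0,\infty)$ put $v(I)=\sum_{n/N\in I}v_n$, and let $\mathcal E=\N\cup\rho\N$. We first estimate the contribution of each frequency range and then identify the limits.

\smallskip
\emph{Step 1: contributions of order $N$.} By admissibility, $v_n\le Cn^{-2}V_N(n)V_M'(n)$. Propositions \ref{JM} and \ref{form}(d), the latter applied on dyadic intervals, give
\begin{equation}\label{ends}
v((0,\delta])\le C\delta N,\qquad v([t,\infty))\le CNt^{-1/3}\log t
\end{equation}
for small $\delta$ and large $t$. If $I\subset(0,\infty)\setminus\mathcal E$ is a compact interval, Proposition \ref{form}(c) gives $v_n=\OO(1)$ on $I$ and
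\begin{equation}\label{bulk}
\frac{v(I)}N\longrightarrow\frac\rho\pi\int_I|\hat f(t)|^2S_\beta(t)S_{\beta'}(t/\rho)\,dt .
\end{equation}

Now let $I=[t_1-\delta,t_1+\delta]$, with $t_1\in\mathcal E$ and $\delta$ small. If $t_1$ belongs to only one of $\N$ and $\rho\N$, then one of $V_N,V_M'$ is $\OO(N)$ on $I$. Proposition \ref{form}(a) for the other one gives
\begin{equation}\label{small}
\limsup_{N\to\infty}v(I)/N\le C\delta^c
\end{equation}
for some $c>0$. Otherwise $t_1=p_1=q_1\rho$ with integers $p_1,q_1$. Put $D=n-p_1N$ and $d_1=p_1N-q_1M=o(N)$. For any $\gamma,\gamma'\in(0,1)$ with $\gamma\le a_{p_1}$ and $\gamma'\le a'_{q_1}$,
\begin{equation}\label{double}
v_n\le C\,|\hat f(n/N)|^2\Big(\frac{1+|D|}N\Big)^{\gamma-1}\Big(\frac{1+|D+d_1|}N\Big)^{\gamma'-1}.
\end{equation}
If $\hat f(p_1)=0$, then $|\hat f(n/N)|\le C|D|/N$ cancels the first singular factor, and \eqref{small} holds. If $a_{p_1}+a'_{q_1}>1$, we may choose $\gamma+\gamma'>1$. Then \eqref{small} follows from $x^{\gamma-1}y^{\gamma'-1}\le x^{\gamma+\gamma'-2}+y^{\gamma+\gamma'-2}$.

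\smallskip
\emph{Step 2: the case $\kappa>1$.} By the minimality of $p$, \eqref{small} holds at every point of $\mathcal E$. With \eqref{ends} and \eqref{bulk}, this proves (i). It also shows that all but an arbitrarily small fraction of the variance comes from $n/N$ in a compact subset of $(0,\infty)\setminus\mathcal E$. There $K(n)\asymp K'(n)\asymp N$ and $|c_n|^2=\OO(1/N)$. Lemma \ref{crit} gives \eqref{clt}.

\smallskip
\emph{Step 3: the variance for $\kappa\le1$.} Put $a=a_p$, $a'=a_q'$, $d=d_N$ and $D=n-pN$. Then $a,a'<1$ and $n-qM=D+d$. On $I=[p-\delta,p+\delta]$, Proposition \ref{form}(b) gives
\begin{equation}\label{peak}
v_n=(1+o(1))\frac{A^2}\pi N^{2-\kappa}\chi_a(D)\chi_{a'}(D+d)+\eta_n,\qquad\sum_{n/N\in I}|\eta_n|=\OO(N).
\end{equation}
The factor $1+o(1)$ comes from replacing $M/N$ by $\rho$. To bound the errors we used $\sum_{|D|\le CN}\chi_a(D)=\OO(N^a)$ and the same estimate for $a'$. The cost of replacing $\hat f(n/N)$ by $\hat f(p)$ is bounded using $|D|\chi_a(D)=\OO(N^a)$.

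If $\kappa<1$, then \eqref{conv} and \eqref{chi} give
\[
\sum_{|D|\le\delta N}\chi_a(D)\chi_{a'}(D+d)=\chi_\kappa(d)+\OO(N^{\kappa-1}).
\]
If $\kappa=1$, the terms with $|D|\le2(1+|d|)$ have a bounded sum, and the others are $\OO(1/|D|)$. By \eqref{chi} and the reflection formula, they are asymptotic to $1/(2\pi|D|)$ as $|D|/(1+|d|)\to\infty$. So the sum is asymptotic to $\lambda_N/\pi$, where
\[
\lambda_N=\log\frac N{1+|d|}\to\infty .
\]
In both cases $v(I)$ has the asymptotics stated in (ii) or (iii), and $v(I)\gg N$.

By Step 1, the other frequencies contribute $\OO(N)$, except possibly those near finitely many points $p_1=q_1\rho>p$ with $a_{p_1}+a'_{q_1}\le1$. Such points can exist only if $\kappa<1$. For them $d_1=(p_1/p)d$, and we may choose $\kappa<\gamma+\gamma'<1$ in \eqref{double}. By \eqref{conv} and \eqref{chi}, each contributes at most
\[
CN\Big(\frac N{1+|d|}\Big)^{1-\gamma-\gamma'}=o(v(I)).
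\]
This proves (ii) and (iii).

\smallskip
\emph{Step 4: Gaussian limits for $\kappa\le1$.} If $\kappa=1$, let $\mathcal I_N$ consist of the $n$ with
\[
\lambda_N(1+|d|)\le|D|\le N/\lambda_N .
\]
The omitted part of the sum in Step 3 is $\OO(\log\lambda_N)=o(\lambda_N)$. If $\kappa<1$ and $|d|\to\infty$, let $\mathcal I_N$ consist of the $n$ for which $|D|$ and $|D+d|$ both lie in $[|d|/R,R|d|]$. By \eqref{peak} and \eqref{chi}, the omitted fraction of the variance is $\OO(R^{-c})+o(1)$, where $c=\min(a,a',1-\kappa)$.

In both cases the sets are tame for both ensembles, and $K(n)=|D|\asymp|D+d|=K'(n)$. The bound \eqref{double} with $\gamma=a$ and $\gamma'=a'$ gives $|c_n|^2\le C/K(n)$. Lemma \ref{crit} gives \eqref{clt}.

\smallskip
\emph{Step 5: $\kappa<1$ and $d$ constant.} By Step 3, the fraction of the variance due to $|D|>R$ tends to $0$ as $N\to\infty$ and then $R\to\infty$. For fixed $D$, Lemmas \ref{sum} and \ref{mart} give
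\[
\overline{T_N^{(n)}}=\frac np\,\omega^p\,[z^n]b_N^p+\OO(\sqrt N)=N^{1-a/2}\big(A_p(\beta)\,\omega^p\,\CC_a(D)+o(1)\big),
\]
with errors in $L^2$. The same holds for the second ensemble, with $M,q,a',D+d$ in place of $N,p,a,D$. By independence, $N^{\kappa/2-1}B_N^c(f)$ converges in $L^2$ to
\[
\sqrt{2/\pi}\;A\;\Re\Big(\frac{\hat f(p)}{|\hat f(p)|}\,\omega^p\,\overline{\omega'}^{\,q}\sum_{D\in\Z}\CC_a(D)\,\overline{\CC'_{a'}(D+d)}\Big).
\]
The phase in front of the series is uniform and independent of the series.

To identify the series, replace each chaos by its approximation $u_r$ or $u'_r$. By Parseval's identity, the series becomes the Fourier coefficient of index $-d$ of
\[
u_r\overline{u_r'}=(1-r^2)^{-\kappa/2}\exp\big(i(\sqrt a\,G-\sqrt{a'}\,G')(re^{ix})\big).
\]
The terms of the series are orthogonal, with second moments at most $\chi_a(D)\chi_{a'}(D+d)$. So we may let $r\uparrow1$ termwise in $L^2$. The field $\sqrt a\,G-\sqrt{a'}\,G'$ has the law of $\sqrt\kappa\,G$. Hence the series has the law of $\CC_\kappa(-d)$, which by reflection is that of $\CC_\kappa(d)$. This proves \eqref{nonclt}.
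\end{proof}

Corollary \ref{res} is the case $\hat f(t)=-\sqrt{\pi/2}\,t^{-1}$, $p=q=1$, $d_N=0$.

\section{Mesoscopic Case}

\begin{proof}[Proof of Theorem \ref{meso}]
Write $L=L_N$. By \eqref{vn}, Proposition \ref{JM} and dominated convergence,
\[
\frac1L\sum_{n\le N/2}v_n\longrightarrow\frac{\nu\nu'}\pi\int_0^\infty|\hat f(t)|^2t^2dt=\frac2{\pi\beta\beta'}\int_\R|\hat f(t)|^2t^2dt .
\]
For $n>N/2$ and any fixed $k$, the rapid decay of $\hat f$ gives $|\hat f(n/L)|\le C_k(L/N)^kL/n$. Therefore
\[
\sum_{n>N/2}v_n\le C_k\Big(\frac LN\Big)^{2k}\var(\log R_N).
\]
By Theorem \ref{main}, $\var(\log R_N)$ is $\OO(N)$ if $\kappa_0>1$, and it is always $\OO(N^2)$. Under either hypothesis the last sum is thus $o(L)$. Lemma \ref{crit} applies with $\mathcal I_N=[L/R,RL]\cap\N$ and $R$ large. These sets are tame because $a_0=0$, and on them $K(n)=K'(n)=n$ and $|c_n|^2=\OO(1/L)$. This proves the first statement.

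Now let $\kappa_0\le1$. Since $\hat f$ is entire and nonzero, there are $t_k\to\infty$ with $\hat f(t_k)\ne0$. For $L_N=N/t_k$ with $k$ fixed, $B_N(f)$ is the local statistic of $f(\cdot/t_k)$, whose Fourier transform does not vanish at $1$. By Theorem \ref{main}, $\var B_N(f)/N\to\infty$. The standardized statistic converges to a law of variance $1$ that does not depend on $k$, and this law is not Gaussian if $\kappa_0<1$. Let $k=k(N)\to\infty$ so slowly that both conclusions persist and $N/t_k\to\infty$. The sequence $L_N=N/t_{k(N)}$ has the required properties.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{high}]
We run the chain until Lemma \ref{sum} gives a good bound.

First we estimate how long the chain stays near its starting level. With $v$ as in Section 3, Parseval's identity gives
\[
\sum_m(m-l)^2|c_{l,m}|^2=\frac{2l^2|\alpha|^2}{1-|\alpha|^2},\qquad
\sum_m(m-l)^4|c_{l,m}|^2=\int_0^{2\pi}\big(l^4v_x^4+l^2v_{xx}^2\big)\frac{dx}{2\pi}.
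\]
Also $|v_x|,|v_{xx}|\le2|\alpha|/(1-|\alpha|)^2$. Hence, for all sufficiently large $j$ and all $l$, a step of $P_j$ from level $l$ has variance at least $2\nu l^2/j$ and fourth moment at most $C(l^4/j^2+l^2/j)$.

Let $\delta\le1/8$ and $I=[l-4\delta l,\,l+4\delta l]$. Start the chain in $I$ at a large index $2J$, and stop it when it leaves $I$ or has made $J$ steps. Let $\eta$ be the number of steps and $Y$ the total displacement. Optional stopping gives $\E Y^2\ge cl^2\,\E\eta/J$. On the other hand, $|Y|$ is at most $8\delta l$ plus the largest step. Bounding the fourth power of that step by the sum of the fourth powers of all steps, we get
\[
\E Y^2\le C\big(\delta^2l^2+(l^4/J+l^2)^{1/2}\big).
\]
Thus $\PP(\eta=J)\le C(\delta^2+J^{-1/2}+l^{-1})$, with $C$ depending only on $\beta$. Fix $\delta,J_0,l_0$ so that this is at most $1/16$ for $J\ge J_0$ and $l\ge l_0$. The Markov property on successive dyadic ranges gives
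\begin{equation}\label{stay}
\PP_{k,l}(\ell_i\in I\text{ for all }j\le i\le k)\le C(j/k)^4\qquad(1\le j\le k,\ l\ge l_0).
\end{equation}

Put $n_j=n-\sum_{j<i\le k}\ell_i$ and $t_j=n_j/j$. As $j$ decreases, $s_{j,\ell_j}(n_j)$ is a martingale starting from $s_{k,l}(n)$. By Lemma \ref{sum},
\begin{equation}\label{value}
s_{j,\ell_j}(n_j)\le\frac\nu j\,\frac{\ell_j^2}{(\ell_j-t_j)^2}\qquad\text{if }n_j>0,
\end{equation}
with both sides equal to zero if $\ell_j=0$. Let $j_*$ be the largest $j\le k$ with $|t_j-\ell_j|>\delta lj/k$, and let $j_*=0$ if there is none. If $j_*=k$, then \eqref{value} is the required bound. Otherwise $|t_k-l|\le\delta l$, and for $\max(j_*,1)\le j<k$,
\[
|t_j-t_{j+1}|=\frac{|t_{j+1}-\ell_{j+1}|}j\le\frac{2\delta l}k .
\]
So $|t_j-l|\le3\delta l$ for these $j$, and $\ell_j\in I$ for $j>j_*$. At $j=j_*\ge1$, the right side of \eqref{value} is at most
\[
\frac\nu j\Big(1+\frac{2k}{\delta j}\Big)^2\le\frac{Ck^2}{j^3}.
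\]
By \eqref{stay}, $\PP(j_*<j)\le C(j/k)^4$. Optional stopping now gives
\[
s_{k,l}(n)\le\PP(j_*=0)+C\sum_{J\le k,\ J\text{ dyadic}}\frac{k^2}{J^3}\Big(\frac Jk\Big)^4\le\frac Ck.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{tail}]
We use a martingale with bounded bracket, an idea also used in \cite{LRV}. Write the $\xi_n$ as time-one values of independent complex Brownian motions, and run the blocks $2^k\le n<2^{k+1}$ one after another. While block $k$ is running, the conditional expectation of $\CC_a(D)$ is the $D$-th Fourier coefficient of
\[
u=\exp\Big(i\sqrt a\,\widetilde G+\frac a2\var\widetilde G\Big),
\]
where $\widetilde G$ is the part of the field revealed so far, restricted to the circle. Here $|u|^2\le C2^{ka}$. By It\^o's formula and Bessel's inequality, this block contributes at most $C2^{-k}\|u\|_\infty^2\le C2^{k(a-1)}$ to the brackets of the real and imaginary parts.

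Thus, for every $k$, $\CC_a(D)$ is the sum of a variable bounded by $C2^{ka/2}$ and the terminal value of a continuous martingale, started at $0$, with bracket at most $C2^{k(a-1)}$. For large $x$, take the largest $k$ with $C2^{ka/2}\le x/2$. The exponential martingale inequality gives
\[
\PP(|\CC_a(D)|>x)\le4\exp(-cx^22^{k(1-a)})\le4\exp(-c'x^{2/a}).\qedhere
\]
\end{proof}

\end{document}
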